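# Envy-Free for Whom? The Sample Complexity of Individual Guarantees in Envy-Free Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Balcan, Dick, Noothigattu and Procaccia showed that envy-freeness generalizes for mixtures of $m$ classifiers from a family of Natarajan dimension $d$, with a sample size logarithmic in the number $k$ of outcomes. Their guarantee is that few *pairs* are envious, which allows every individual to envy someone. We determine the cost of strengthening it to a guarantee about *individuals*. Fix $m$, ignore envy of magnitude at most $\beta$, and let $N=k^{\lceil(1-\beta)m\rceil}$ be large. Eliminating envy among a $1-\alpha$ fraction of the population, at near-optimal loss, takes $\tilde\Theta(\sqrt{dN}/\alpha)$ samples. Ensuring that a $1-\alpha$ fraction envy nobody at all takes $\tilde\Theta(N/\alpha)$. The lower bounds apply to every learner, even when some mixture is exactly envy free and has zero loss. We also give tight bounds on the cost of outliers and on the benefit of unlabeled data.

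## 1 Introduction

Individual notions of fairness are attractive because they make a promise to each person. Envy-freeness promises that you will like your own distribution over outcomes at least as much as anybody else's. A classifier, however, is learned from a sample, and most of the people it serves are not in that sample. How much of the promise can be kept for them?

Balcan et al. [1], who introduced envy-free classification, give two positive answers. The first concerns Lipschitz utilities and a nearest neighbor rule. Its proof shows that most individuals have no significant envy toward *anyone*, but it needs a sample exponential in the number of features. The second, their main theorem, concerns mixtures of simple classifiers and needs only a small sample. It concludes that a random individual is unlikely to envy another *random* individual.

The two conclusions can be far apart when there are many outcomes, which is the setting that envy-free classification is meant for. Suppose that a website shows thousands of job advertisements, and that each user would much prefer one particular advertisement shown to a few other users. Almost no pairs are envious, yet every user has a complaint.

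We ask whether the small sample of the second answer can be combined with the guarantee of the first. It cannot, and we find the cost of the stronger guarantee up to logarithmic factors.

### 1.1 Our Results

We call a classifier *internally* envy free if there is no envy once an $\alpha$ fraction of the population is set aside. We call it *individually* envy free if all but an $\alpha$ fraction envy nobody in the entire population. In both cases envy of at most $\beta$ is ignored.

For mixtures of $m$ classifiers over $k$ outcomes, both notions are governed by
$$N=k^{\lceil(1-\beta)m\rceil}.$$
The table gives the sample size needed for fairness together with excess loss at most $\alpha$. Here $m$ and $\beta>0$ are fixed, $N\ge d/\alpha^2$, and factors polylogarithmic in $k$ are hidden.

| Guarantee | Sample size |
|---|---|
| Few envious pairs [1] | $\tilde O(d/\alpha^2)$ |
| Internal | $\tilde\Theta(\sqrt{dN}/\alpha)$ |
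| Internal, when the benchmark may set aside a fraction $\rho\ll\alpha$ | $\tilde\Theta(\sqrt{dN}/\alpha+\rho N/\alpha^2)$ |
| Individual | $\tilde\Theta(N/\alpha)$ |

For example, with five components and $\beta=0.1$, the dependence on $k$ rises from $\log k$ for pairs to $k^{2.5}$ for the internal guarantee and $k^5$ for the individual one. No bound polynomial in both $m$ and $k$ is possible.

In Section 3 we present the lower bounds, which are our main results. They hold for learners that may output any classifier, and their dependence on $k$ already arises for the linear one-vs-all family used in [1].

In Section 4 we show that they are tight. We also show that the large sample need not come with utilities. If utilities are elicited from $n$ out of $s$ sampled individuals, then, up to logarithmic factors, the internal guarantee is attainable exactly when $n\gtrsim d/\alpha$ and $ns\gtrsim dN/\alpha^2$. The individual guarantee is attainable exactly when $n\gtrsim d/\alpha$ and $s\gtrsim N/\alpha$.

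### 1.2 Related Work

The closest work is [1], whose model we use. Its exponential lower bound concerns the extension of an unrestricted classifier to people whose preferences cannot be predicted. Ours concerns the families for which [1] proves generalization. It applies to families of constant size, and it survives if each person's preferences are revealed when that person is classified.

Rothblum and Yona [12] prove generalization for a pairwise relaxation of the metric fairness of Dwork et al. [5], and show that perfect metric fairness can be computationally hard. Other generalization bounds for individual fairness also control an average over pairs [2, 8]. Follow-up work on envy-freeness studies group versions [7] and combinations with metric fairness [9]. We know of no earlier sample complexity bounds for internal or individual envy-freeness of mixtures.

Several of our tools are borrowed. Finding a large matching of violations and hitting it by the birthday paradox is the method of Fischer et al. [6] for testing monotonicity. The exponent in $N$ comes from Reed–Solomon codes [11] in the lower bound, and from the puncturing argument behind the Singleton bound [14] in the upper bound. Our treatment of outliers uses moment matching [10, 16]. A term of the same shape as $\rho N/\alpha^2$ was found by Canonne et al. [4] for tolerant distribution testing. Lower bounds for testing do not directly apply here, because a learner that cannot tell which candidate is fair may still blend or repair the candidates.

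## 2 The Model

There is a set $\mathcal X$ of individuals, which we take to be countable to avoid questions of measurability, and a set $\mathcal Y$ of $k\ge2$ outcomes. The loss $\ell:\mathcal X\times\mathcal Y\to[0,1]$ is known. An *instance* consists of a distribution $P$ on $\mathcal X$ and a utility function $u:\mathcal X\times\mathcal Y\to[0,1]$, both unknown. A classifier $h$ maps individuals to distributions over outcomes, and $u$ and $\ell$ extend to distributions by taking expectations. The loss of $h$ is $\mathbb E_{x\sim P}[\ell(x,h(x))]$.

### 2.1 Envy-Freeness for Individuals

We say that $x$ *$\beta$-envies* $x'$ if $u(x,h(x'))>u(x,h(x))+\beta$, and that $x$ *envies* $x'$ if this holds with $\beta=0$. In [1], $h$ is called $(\alpha,\beta)$-EF if $x$ $\beta$-envies $x'$ with probability at most $\alpha$ over independent $x,x'\sim P$.

**Definition 1.** A classifier is *$(\alpha,\beta)$-internally EF* if there is a set $A$ with $P(A)\ge1-\alpha$ such that no member of $A$ $\beta$-envies a member of $A$. It is *$(\alpha,\beta)$-individually EF* if there is a set $A$ with $P(A)\ge1-\alpha$ such that no member of $A$ $\beta$-envies anyone in the support of $P$.

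The individual notion implies the internal one, which implies $(2\alpha,\beta)$-EF. The first implication cannot be reversed, since everybody might envy a single rare person. The following example shows that the second cannot be reversed either.

**Example 1.** Let $P$ be uniform on $\mathcal X=\mathcal Y=\mathbb Z_k$. Individual $i$ receives outcome $i$, has utility $1$ for outcome $i+1$, and has utility $0$ for all others. This classifier is $(1/k,0)$-EF. Yet everyone is envious, and half of the population must be set aside before the envy disappears.

### 2.2 Mixtures and Learning

Let $\mathcal G$ be a family of deterministic classifiers of Natarajan dimension at most $d$, where $d\ge1$ (see Appendix A). We assume that it contains a constant classifier, so that an envy-free option exists. Let $W$ be a nonempty set of probability vectors $\eta$ with $\eta_1\ge\dots\ge\eta_m$. The family $\mathcal H$ consists of the mixtures that output $g_a(x)$ with probability $\eta_a$, where $g_1,\dots,g_m\in\mathcal G$ and $\eta\in W$. For $\beta\in[0,1)$, define
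$$t=\max_{\eta\in W}\ \min\{j:\eta_{j+1}+\dots+\eta_m\le\beta\},\qquad N=k^t.$$

If all weights are allowed, $\mathcal H$ is the family $\mathcal H(\mathcal G,m)$ of [1]. Uniform weights then attain the maximum, and $t=\lceil(1-\beta)m\rceil$. For the geometrically decaying weights with which the algorithm of [1] starts, $t=\min\{m,\lceil\log_2(1/\beta)\rceil\}$.

A learner receives an i.i.d. sample $U$ of $s$ individuals. It also receives the utility functions of the first $n\le s$ of them, who form the *labeled* sample $S$. The model of [1] is the case $n=s$. Let $\mathrm{OPT}_\rho$ be the infimum of the loss over the $(\rho,0)$-internally EF members of $\mathcal H$. In particular, $\mathrm{OPT}_0$ is the best loss of an exactly envy-free mixture.

**Definition 2.** An *internal learner with tolerance $\rho$* is a possibly randomized algorithm that, on every instance and with probability at least $3/4$, outputs an $(\alpha,\beta)$-internally EF classifier of loss at most $\mathrm{OPT}_\rho+\alpha$. An *individual learner* is defined in the same way with the individual notion. The tolerance is $0$ unless specified.

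The output need not belong to $\mathcal H$.

## 3 Arbitrary Learners

Our main result bounds the sample size of every learner from below.

**Theorem 1.** *Fix $m$, $W$ and $\beta\in[0,1)$. There is $c>0$ such that, whenever $k\ge1/c$, $d\le cN$ and $0<\alpha\le c$, there exist a finite $\mathcal X$, a loss $\ell$, and a family $\mathcal G$ of Natarajan dimension at most $d$ with the following properties.*

*(a) Every internal learner has $n\ge cd/\alpha$ and $ns\ge c\,dN/\alpha^2$.*

*(b) Every individual learner has $s\ge cN/\alpha$.*

*(c) For $0<\rho\le\alpha$, every internal learner with tolerance $\rho$ has $s\ge c\,\rho N/(\alpha\log N)^2$.*

*These bounds hold even if the learner must succeed only when its benchmark, $\mathrm{OPT}_0$ or $\mathrm{OPT}_\rho$, is zero.*

The proof is in Appendix B. The population contains $\Theta(N)$ couples, each made of a *watcher* and a *partner*. A candidate mixture gives each partner a lottery whose support is a codeword. Distinct codewords overlap so little that a watcher can envy only their own partner. Several candidates have zero loss, but only one is envy free. Its identity is secret-shared within each couple, so the learner finds out nothing until it sees both members of one couple. Moreover, every fair classifier of low loss must put substantial probability on the outcomes of the correct candidate, so blending the candidates does not help.

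For (b), we make the partners rare and hide them among decoys. For (c), we add a small mass of couples that hold wrong secrets, with frequencies chosen so that their evidence cancels that of the others.

The proof gives three further facts, which we verify in Appendix B.5.

- The bounds with $d=1$ hold for mixtures of linear one-vs-all classifiers, with a number of features that does not depend on $k$.
- The bounds hold even if the output classifier is shown the utility function of each person it classifies.
- For $\mathcal H(\mathcal G,m)$, a lower bound of $k^{\Omega((1-\beta)m)}$ for large $k$ already holds at $\alpha=(1-\beta)/256$, a value independent of $m$.

## 4 Learners That Match the Lower Bounds

We now show that Theorem 1 is tight. For $h\in\mathcal H$, let $\tau(h)$ be the smallest number of sample entries whose removal leaves no entry of $S$ envying an entry of $U$. For $0<\delta\le1/2$, write
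$$D=dm^2\log(sk)+\log(1/\delta).$$
The constants in the next two theorems are absolute.

**Theorem 2.** *With probability at least $1-\delta$, every $h\in\mathcal H$ is $(\alpha_h,\beta)$-internally EF, where*
$$\alpha_h=O\left(\frac{\tau(h)+D}{n}+\sqrt{\frac{(\tau(h)+D)\,N}{ns}}\right).$$

The main theorem of [1] needs envy to be checked only on disjoint pairs of sampled individuals. Theorem 2 uses all $ns$ comparisons, and disjoint pairs would not suffice. In the instances behind Theorem 1(a), only an $O(\alpha^2/N)$ fraction of pairs are envious under an unfair candidate.

For the individual guarantee we modify the mixture. Define the *cell* of $x$ to be $(g_1(x),\dots,g_t(x))\in\mathcal Y^t$, the list of outcomes chosen by the $t$ heaviest components. The *trimmed* classifier agrees with $h$ on every individual whose cell occurs in $U\setminus S$. It gives everyone else the lottery of one fixed member of $U\setminus S$.

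**Theorem 3.** *Let $n\le s/2$. With probability at least $1-\delta$, for every $h\in\mathcal H$ with $\tau(h)=0$, the trimmed classifier is $(\alpha',\beta)$-individually EF and its loss exceeds that of $h$ by at most $\alpha'$, where $\alpha'=O(D/n+N/s)$.*

Both proofs are in Appendix C. They use the fact that the remaining $m-t$ components contribute at most $\beta$ to anyone's utility, so that $\beta$-envy of one person implies envy of that person's whole cell. Combining the three theorems gives the characterization announced in the introduction.

**Corollary 1.** *Fix $m$, $W$ and $\beta$. Let $\alpha$ and $\rho/\alpha$ be at most a sufficiently small constant, and let $N\ge d/\alpha^2$. Up to factors polylogarithmic in $k$:*

1. *An internal learner exists if and only if $n\gtrsim d/\alpha$ and $ns\gtrsim dN/\alpha^2$.*
2. *An individual learner exists if and only if $n\gtrsim d/\alpha$ and $s\gtrsim N/\alpha$.*
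3. *For $n=s$, an internal learner with tolerance $\rho$ exists if and only if $n\gtrsim\sqrt{dN}/\alpha+\rho N/\alpha^2$.*

## 5 Conclusion

Mixtures of simple classifiers generalize from small samples when envy is counted by pairs. When it is counted by people, each additional significant component multiplies the sample size by about $\sqrt k$ or $k$, whatever the learner does. Two things soften this conclusion: the additional data can be unlabeled, and rapidly decaying weights keep the exponent bounded.

Our bounds are tight for fixed $m$, and we have not optimized the dependence of the constants on $m$. The logarithmic factors, the joint effect of outliers and unlabeled data, and the existence of computationally efficient learners remain open.

## References

[1] M.-F. Balcan, T. Dick, R. Noothigattu and A. D. Procaccia. Envy-free classification. NeurIPS 2019. arXiv:1809.08700.

[2] Y. Bechavod, C. Jung and Z. S. Wu. Metric-free individual fairness in online learning. NeurIPS 2020.

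[3] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.

[4] C. L. Canonne, A. Jain, G. Kamath and J. Li. The price of tolerance in distribution testing. COLT 2022.

[5] C. Dwork, M. Hardt, T. Pitassi, O. Reingold and R. Zemel. Fairness through awareness. ITCS 2012.

[6] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld and A. Samorodnitsky. Monotonicity testing over general poset domains. STOC 2002.

[7] S. Hossain, A. Mladenovic and N. Shah. Designing fairly fair classifiers via economic fairness notions. WWW 2020.

[8] C. Jung, M. Kearns, S. Neel, A. Roth, L. Stapleton and Z. S. Wu. An algorithmic framework for fairness elicitation. FORC 2021.

[9] M. P. Kim, A. Korolova, G. N. Rothblum and G. Yona. Preference-informed fairness. ITCS 2020.

[10] S. Raskhodnikova, D. Ron, A. Shpilka and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.*, 2009.

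[11] I. S. Reed and G. Solomon. Polynomial codes over certain finite fields. *J. SIAM*, 1960.

[12] G. N. Rothblum and G. Yona. Probably approximately metric-fair learning. ICML 2018.

[13] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

[14] R. C. Singleton. Maximum distance $q$-nary codes. *IEEE Trans. Inf. Theory*, 1964.

[15] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 1971.

[16] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.

## A Learning Theory Primer

A family $\mathcal G$ *shatters* a set if two distinct outcomes can be chosen for each of its points so that every selection of one outcome per point is realized by a member of $\mathcal G$. The Natarajan dimension is the largest size of a shattered set.

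We use four standard facts. Below, $\Gamma(T)$ bounds the number of restrictions of the class in question to any $T$ points, and the sample consists of $T$ i.i.d. draws.

- **(F1)** A family of Natarajan dimension at most $d$ has at most $(Tk^2)^d$ restrictions to $T$ points [13, Ch. 29].
- **(F2)** For a class of sets and $T\ge2/\epsilon^2$, the probability that some set has empirical frequency more than $\epsilon$ away from its probability is at most $4\Gamma(2T)\exp(-T\epsilon^2/8)$ [15].
- **(F3)** For a class of sets and $T\ge8/\epsilon$, the probability that the sample misses some set of probability greater than $\epsilon$ is at most $2\Gamma(2T)2^{-\epsilon T/2}$ [3].
- **(F4)** For a class of $[0,1]$-valued functions, with probability at least $1-\delta$ all empirical means are within $O\big(\sqrt{\log(\Gamma(T)/\delta)/T}\big)$ of the true means [13, Ch. 26].

## B Appendix for Section 3

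Throughout this appendix, implicit constants may depend on $m$, $W$ and $\beta$.

### B.1 The construction

Choose $\eta\in W$ attaining the maximum in the definition of $t$, and set
$$\theta=\eta_1+\dots+\eta_{t-1},\qquad\gamma=1-\theta-\beta,\qquad L=\lceil32/\gamma\rceil.$$
The minimality of $t$ gives $\eta_t+\dots+\eta_m>\beta$, so $0<\gamma\le1$.

**Outcomes.** Let $K=\lfloor(k-1)/(Ltm^t)\rfloor$ and $V=Ktm^{t-1}$. We use a default outcome $y_0$ and the triples $(\lambda,a,\nu)\in[L]\times[m]\times\{0,\dots,V-1\}$. These are at most $k$ outcomes, and we pad $\mathcal Y$ to size $k$.

**Codewords.** Consider the $K^t$ real polynomials of degree less than $t$ with coefficients in $\{0,\dots,K-1\}$. On $[m]$ they take values in $\{0,\dots,V-1\}$, and any two agree on at most $t-1$ points.

Let $M$ be the largest multiple of $d$ that is at most $K^t/2$. If $c$ is small enough, then $M=\Theta(N)$, $M\ge\max\{d,(32/\gamma)^2\}$ and $\alpha\le\gamma/128$. Divide the *slots* $i\in[M]$ into $d$ equal *blocks*. Give each slot two polynomials $f_{i,0}$ and $f_{i,1}$, with all $2M$ polynomials distinct. For $v\in\{0,1\}^L$, let
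$$Y_\lambda(i,v)=\{(\lambda,a,f_{i,v(\lambda)}(a)):a\in[m]\},\qquad Y(i,v)=\bigcup_{\lambda\in[L]}Y_\lambda(i,v).$$
This union is disjoint.

**Individuals and loss.** There are a *bystander* $x_0$, a *watcher* $x_i$ for each slot, and a *recipient* $x_{i,v}$ for each slot and each $v\in\{0,1\}^L$. The bystander and the watchers have loss $0$ on $y_0$. Recipient $x_{i,v}$ has loss $0$ on $Y(i,v)$. All other losses are $1$.

**Classifiers.** For $\sigma\in[L]^d$, write $\sigma(i)$ for the entry of $\sigma$ that belongs to the block of slot $i$. For $a\in[m]$, the classifier $g_{\sigma,a}$ gives $y_0$ to the bystander and the watchers, and
$$g_{\sigma,a}(x_{i,v})=(\lambda,a,f_{i,v(\lambda)}(a)),\qquad\text{where }\lambda=\sigma(i).$$
Let $\mathcal G$ consist of these classifiers and the constant $y_0$. A shattered set can contain only recipients. It contains at most one per block, because the value of a member of $\mathcal G$ at one recipient determines its values on the whole block. Hence the Natarajan dimension is at most $d$.

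Let $h_\sigma\in\mathcal H$ be the mixture of $g_{\sigma,1},\dots,g_{\sigma,m}$ with weights $\eta$. It has zero loss on every individual.

**Instances.** Each slot has a *secret* $\lambda_i\in[L]$ and two vectors $v_i,w_i\in\{0,1\}^L$ that differ exactly in coordinate $\lambda_i$. We always draw the $v_i$ uniformly and independently, given the secrets. Either of $v_i$ and $w_i$ alone is then uniform and independent of the secret.

Watcher $x_i$ has utility $\theta$ for $y_0$, utility $1$ on $Y(i,w_i)$, and utility $0$ elsewhere. Everyone else has utility identically $0$. The *partner* of $x_i$ is the recipient $x_{i,v_i}$. Thus sampling the partner reveals $v_i$, and sampling the watcher with a label reveals $w_i$.

We specify $P$ by assigning *masses* and normalizing. The bystander has mass $1$, and individuals not mentioned have mass $0$. Put
$$p=\frac{32\alpha}{\gamma M},\qquad\text{so that}\quad\alpha\le Mp\le\tfrac14.$$

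**Lemma 1.** *Under $h_\sigma$, the only possible envy is that of a watcher $x_i$ toward a recipient $x_{i,v}$ for which $v$ and $w_i$ agree in coordinate $\sigma(i)$. In particular, if $\lambda_i=\sigma(i)$, then $x_i$ does not envy its partner.*

*Proof.* Only watchers have nonzero utilities. Watcher $x_i$ has utility $\theta$ for its own assignment, and for those of the bystander and the other watchers. With $\lambda=\sigma(i')$, its utility for the lottery of $x_{i',v}$ is
$$\sum_{a=1}^m\eta_a\,\mathbb I\{f_{i',v(\lambda)}(a)=f_{i,w_i(\lambda)}(a)\}.$$
If the two polynomials differ, at most $t-1$ terms are nonzero, so the sum is at most $\theta$. They coincide only if $i'=i$ and $v(\lambda)=w_i(\lambda)$. ∎

Now let $\hat h$ be the learner's output, and abbreviate $\hat\ell(x)=\ell(x,\hat h(x))$. Let $z(i,v,\lambda)$ be the probability that $\hat h(x_{i,v})$ assigns to $Y_\lambda(i,v)$, and put $z_i=z(i,v_i,\lambda_i)$. For all $i$ and $v$,
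$$\sum_{\lambda\in[L]}z(i,v,\lambda)\le1.\tag{1}$$
A learner that knows nothing about the secret therefore has $\mathbb E[z_i]\le1/L\le\gamma/32$. The next lemma shows that a successful learner must do better.

**Lemma 2.** *If $x_i$ does not $\beta$-envy its partner under $\hat h$, then*
$$z_i+\hat\ell(x_i)+\hat\ell(x_{i,v_i})\ge\gamma.\tag{2}$$
*Moreover, suppose that the total mass is at most $2$, and that $I$ is a set of at least $M/4$ slots whose watchers and partners all have mass $p$. If $\hat h$ is $(\alpha,\beta)$-internally EF and has loss at most $\alpha$, then $\sum_{i\in I}z_i\ge\gamma M/8$.*

*Proof.* The watcher has utility $1$ on $Y_\lambda(i,v_i)$ for every $\lambda\ne\lambda_i$. Its utility for its partner's lottery is therefore at least $1-\hat\ell(x_{i,v_i})-z_i$. Its utility for its own lottery is at most $\theta+\hat\ell(x_i)$. Comparing the two gives (2).

For the second claim, each watcher and partner in $I$ has probability at least $p/2=16\alpha/(\gamma M)$. Hence at most $\gamma M/16$ of them are set aside, and their losses sum to at most $\gamma M/16$. Summing (2) over the slots of $I$ in which nobody is set aside gives
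$$\sum_{i\in I}z_i\ge\gamma\Big(\frac M4-\frac M{16}\Big)-\frac{\gamma M}{16}=\frac{\gamma M}8.\qquad∎$$

### B.2 Proof of Theorem 1(a)

Draw $\sigma$ uniformly, set $\lambda_i=\sigma(i)$, and give every watcher and every partner mass $p$. By Lemma 1, $\mathrm{OPT}_0=0$. The learner succeeds with probability at least $3/4$, so by Lemma 2 some slot $i$ has $\mathbb E[z_i]\ge3\gamma/32$. Fix this slot.

Say that a *leak* occurs if $x_i\in S$, or if some slot in the block of $i$ has its watcher in $S$ and its partner in $U$. Condition on the slot and role of every draw, which are independent of $\sigma$ and of the vectors.

If there is no leak, then the sample and $v_i$ together reveal at most one vector from each slot of this block. These vectors are independent and uniform whatever $\sigma$ is, and the other blocks are independent of $\sigma(i)$. Hence $\sigma(i)$ is uniform given $\hat h$ and $v_i$. By (1), $\mathbb E[z_i]\le1/L+\Pr(\text{leak})$, and so
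$$\Pr(\text{leak})\ge\gamma/16.$$

A leak requires some watcher of the block to be in $S$. Therefore $npM/d\ge\gamma/16$, which gives $n\ge\gamma^2d/(512\alpha)$.

Next, let $Q=(M/d)\,nsp^2$, and note that $Q\ge(np)^2$. A union bound over slots and over pairs of distinct draws gives
$$\Pr(\text{leak})\le np+Q\le\sqrt Q+Q.$$
It follows that $Q\ge(\gamma/32)^2$, that is, $ns\ge(\gamma/32)^4\,dM/\alpha^2$. ∎

### B.3 Proof of Theorem 1(b)

We may give the learner the utilities of all $s$ sampled individuals. Draw one uniform $\lambda\in[L]$ and make it the secret of every slot. The *decoy* of slot $i$ is the recipient $x_{i,\bar w_i}$, where $\bar w_i$ is the bitwise complement of $w_i$. It differs from the partner because $L\ge2$.

Give watchers and decoys mass $p$, and give partners mass $1/(4sM)$. The total mass is at most $2$. By Lemma 1, $h_{(\lambda,\dots,\lambda)}$ is envy free on the support of $P$, so $\mathrm{OPT}_0=0$.

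Let $\zeta_i=\hat\ell(x_{i,v_i})-\hat\ell(x_{i,\bar w_i})$, and suppose that the learner succeeds. Partners are in the support of $P$, so (2) holds for all but at most $\gamma M/16$ slots. The losses of the watchers and decoys sum to at most $\gamma M/16$. Therefore $\sum_i(z_i+\zeta_i)\ge7\gamma M/8$.

Let $J$ be the set of slots from which nobody is sampled, and define
$$R=\sum_{i\in J}z_i+\Big|\sum_{i\in J}\zeta_i\Big|+2(M-|J|).$$
Then $R\ge0$ always, and $R\ge7\gamma M/8$ upon success.

With probability at least $3/4$ no partner is sampled, and this event is independent of $\lambda$ and the vectors. Condition on it. The learner still succeeds with probability at least $1/2$, so $\mathbb E[R]\ge7\gamma M/16$.

On the other hand, given the sample and $\hat h$, the secret $\lambda$ and the vectors $w_i$ for $i\in J$ are independent and uniform. This bounds the three terms of $R$.

- For $i\in J$, the vector $v_i$ is independent of $\lambda$, so $z_i$ has mean at most $1/L$ by (1).
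- Given $\lambda$ as well, the $\zeta_i$ for $i\in J$ are independent and lie in $[-1,1]$. They have mean zero, because $v_i$ and $\bar w_i$ are both uniform. The second term thus has mean at most $\sqrt M$.
- Each draw falls in a given slot with probability at most $2p$, so the third term has mean at most $4spM$.

Altogether,
$$\frac{7\gamma}{16}\le\frac1L+\frac1{\sqrt M}+4sp\le\frac\gamma{16}+4sp.$$
Hence $s\ge3\gamma/(32p)=\Omega(N/\alpha)$. ∎

### B.4 Proof of Theorem 1(c)

Again we reveal the utilities of the whole sample. Choose a positive integer $r=O(\log N)$ with $M\cdot4^{r+2}/(r+2)!\le\gamma/128$, and put $\xi_0=20sp$. We will derive a contradiction from the assumption
$$520\,Lr^2\xi_0\,Mp\le\rho.\tag{3}$$
This suffices, because the negation of (3) gives $s=\Omega(\rho M/(\alpha r)^2)$. Since $\rho\le\alpha\le Mp$, assumption (3) implies $\xi_0\le1/(520Lr^2)$.

**Matching moments.** Set $\pi_0=1/2$, and for $1\le j\le r$ set
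$$\xi_j=\xi_0+\frac{j^2}{r^2},\qquad\pi_j=\frac{\binom{2r}{r+j}}{\binom{2r}{r}}\Big(\frac{\xi_0}{\xi_j}\Big)^2e^{2(\xi_j-\xi_0)}.$$
Every polynomial $\varphi$ of degree less than $2r$ satisfies $\sum_{j=-r}^r(-1)^j\binom{2r}{r+j}\varphi(j)=0$. Taking $\varphi(j)=(\xi_0+j^2/r^2)^{\kappa-2}$ and pairing $j$ with $-j$ gives
$$\sum_{j\text{ even}}\pi_je^{-2\xi_j}\xi_j^\kappa=\sum_{j\text{ odd}}\pi_je^{-2\xi_j}\xi_j^\kappa\qquad(2\le\kappa\le r+1),\tag{4}$$
where $j$ now ranges over $\{0,\dots,r\}$. We also have
$$\sum_{j\ge1}\pi_j\xi_j\le e^2\xi_0^2\sum_{j\ge1}\frac{r^2}{j^2}\le13r^2\xi_0^2.\tag{5}$$
Since $\xi_j\ge\xi_0$, it follows that $L\sum_{j\ge1}\pi_j\le13Lr^2\xi_0<1/2$.

**The instance.** Draw $\lambda\in[L]$ uniformly. Each slot then independently receives a *level* and a secret, as follows.

- For each even $j$, with probability $\pi_j$ it has level $j$ and secret $\lambda$.
- For each odd $j$ and each $\lambda'\ne\lambda$, with probability $\pi_j$ it has level $j$ and secret $\lambda'$.
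- With the remaining probability it is empty, meaning that its members have mass $0$.

In a slot of level $j$, the watcher and the partner each have mass $\xi_j/(20s)$. At level $0$ this equals $p$.

Call the instance *good* if at least $M/4$ slots have level $0$ and the higher levels have total mass at most $\rho$. By (5) and (3), the expected mass of the higher levels is at most $26Lr^2\xi_0Mp\le\rho/20$. By Markov's and Chebyshev's inequalities, the instance is good with probability at least $0.95-4/M\ge0.9$.

A good instance has total mass at most $2$. By Lemma 1, setting aside the higher levels makes $h_{(\lambda,\dots,\lambda)}$ envy free, so $\mathrm{OPT}_\rho=0$.

**Poisson sampling.** Generate a data set in which each individual appears an independent Poisson number of times, with mean $20s$ times its mass. Its size is Poisson with mean at least $20s$, so by Chebyshev's inequality the size is at least $s$ with probability at least $0.9$. In that case, run the learner on the first $s$ entries in a random order, which form an i.i.d. sample from $P$. Otherwise output any classifier. Since $0.9\cdot0.9\cdot0.75>1/2$, Lemma 2 gives
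$$\mathbb E\Big[\sum_{i\text{ of level }0}z_i\Big]\ge\gamma M/16.\tag{6}$$

**The data hide $\lambda$.** Given $\lambda$, the data from different slots are independent. Consider one slot, and let $n_1$ and $n_2$ count the appearances of its watcher and its partner.

If $n_1n_2=0$, the probability of the observation does not depend on $\lambda$. Indeed, the law of the level does not depend on $\lambda$, and at most one uniform vector is visible.

If $n_1,n_2\ge1$, the observation is equivalent to $(n_1,n_2,v_i,\lambda_i)$. Its probability is
$$\frac{2^{-L}}{n_1!\,n_2!}\sum_j\pi_je^{-2\xi_j}\xi_j^{n_1+n_2},$$
where the sum is over even $j$ if $\lambda_i=\lambda$, and over odd $j$ otherwise. By (4), this does not depend on $\lambda$ when $n_1+n_2\le r+1$.

Finally, all $\xi_j$ are at most $2$, so $\Pr(n_1+n_2\ge r+2)\le4^{r+2}/(r+2)!$. By the choice of $r$, the laws of the entire data set under any two values of $\lambda$ are within total variation distance $\gamma/128$.

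**The contradiction.** Let $\bar z(i,\lambda')$ be the average of $z(i,v,\lambda')$ over all $v$. By (1) and the bound on total variation,
$$\mathbb E[\bar z(i,\lambda)]\le1/L+\gamma/128.$$
A slot of level $0$ has secret $\lambda$, and it appears in the data with probability at most $2\xi_0<\gamma/128$. If it does not appear, then $v_i$ is uniform given $\hat h$, $\lambda$ and the levels. The left side of (6) is therefore at most
$$M\Big(\frac1L+\frac\gamma{128}+\frac\gamma{128}\Big)<\frac{\gamma M}{16},$$
which contradicts (6). ∎

### B.5 The three further facts

**Linear classifiers.** Take $d=1$, and embed $\mathcal X$ in $\mathbb R^{Lt+2}$. Represent $x_{i,v}$ by $(1,0)$ followed by the coefficients of $f_{i,v(1)},\dots,f_{i,v(L)}$. Represent $x_i$, for $0\le i\le M$, by $(1,1,i,0,\dots,0)$.

Fix $\lambda$ and $a$. There is a linear function $\phi$ with $\phi(x_{i,v})=f_{i,v(\lambda)}(a)$ for every recipient. Give outcome $(\lambda,a,\nu)$ the score
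$$2\nu\phi-\nu^2+1=\phi^2+1-(\nu-\phi)^2,$$
which is linear in the features because the first feature is $1$. Give $y_0$ a sufficiently large multiple of the second feature as its score, and give all other outcomes score $0$. The unique outcome of highest score is the one chosen by $g_{\lambda,a}$. Hence the zero-loss mixtures used above are mixtures of linear one-vs-all classifiers.

**Utilities at prediction time.** Recipients have utility identically $0$, so revealing it tells the classifier nothing. The lotteries of the watchers enter the proofs only through their losses in (2), so they may depend on $w_i$.

**Constant $\alpha$.** The construction uses only $\gamma>0$ and $\alpha\le\gamma/128$, together with $k$ being large. With uniform weights and with $t$ replaced by $\lceil(1-\beta)m/2\rceil$, we have $\gamma\ge(1-\beta)/2$, so $\alpha=(1-\beta)/256$ is allowed.

## C Appendix for Section 4

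We regard each $h\in\mathcal H$ as given together with its components and weights. Say that $x$ *covets* the cell $(y_1,\dots,y_t)$ if
$$\sum_{a=1}^t\eta_a\,u(x,y_a)>u(x,h(x)).$$
The *profile* of $x$ under $h$ consists of its cell and the set of cells that it covets. For $\mathcal C\subseteq\mathcal Y^t$, define
$$B(h,\mathcal C)=\{x:\text{the cell of }x\text{ is not in }\mathcal C,\text{ or }x\text{ covets a cell in }\mathcal C\}.$$

**Lemma 3.** *If $x$ covets the cell of $x'$, then $x$ envies $x'$. If $x$ $\beta$-envies $x'$, then $x$ covets the cell of $x'$. In particular, nobody covets their own cell, and there is no $\beta$-envy within the complement of $B(h,\mathcal C)$.*

*Proof.* The difference $u(x,h(x'))-\sum_{a\le t}\eta_au(x,g_a(x'))$ lies between $0$ and $\eta_{t+1}+\dots+\eta_m$, which is at most $\beta$. ∎

**Lemma 4.** *As $h$ ranges over $\mathcal H$, the list of profiles of $T$ given individuals takes at most $\Pi(T)=(Tk^2)^{dm}(TN+1)^m$ values.*

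*Proof.* By (F1), the components have at most $(Tk^2)^{dm}$ joint restrictions to these individuals. Once these are fixed, so are the cells. Each of the $TN$ statements that a given individual covets a given cell then says that a fixed linear form in $\eta\in\mathbb R^m$ is positive. Homogeneous halfspaces in $\mathbb R^m$ have VC dimension $m$, so Sauer's lemma allows at most $(TN+1)^m$ patterns of truth values. ∎

### C.1 Proof of Theorem 2

We may assume that $n$ is at least a large constant times $D$, since the claim is otherwise trivial. We first replace $P$ by a large finite population, and then apply the birthday paradox within that population.

**A finite population.** Let $Z$ consist of $T=C_0s^3N$ independent draws from $P$, where $C_0$ is a large absolute integer constant. The sets $B(h,\mathcal C)$ have at most $2^N\Pi(2T)$ restrictions to $2T$ points. Since $N\le k^m$, we have $\log\Pi(2T)=O(D\log C_0)=O(s\log C_0)$, whereas $T/(8s^2)=C_0sN/8$. Thus, by (F2), with probability at least $1-\delta/3$,
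$$P(B(h,\mathcal C))\le P_Z(B(h,\mathcal C))+1/s\qquad\text{for all }h\text{ and }\mathcal C,\tag{7}$$
where $P_Z$ is the empirical distribution of $Z$.

Give the entries of $Z$ independent uniform marks in $[0,1]$. Let $S$ and $U$ be the $n$ and $s$ entries with the smallest marks, listed in order of their marks. They have the distribution required by the theorem. Put $p_S=n/(2T)$ and $p_U=s/(2T)$. By a Chernoff bound, except with probability $2e^{-n/6}\le\delta/3$, every entry with mark at most $p_S$ lies in $S$ and every entry with mark at most $p_U$ lies in $U$.

**A matching of conflicts.** Fix $Z$ and one list of profiles on $Z$. A *conflict* is an ordered pair of entries in which the first covets the cell of the second. By Lemma 3 the two entries are distinct. Choose a maximal collection of pairwise disjoint conflicts, depending only on the list of profiles, and let $\mu T$ be its size.

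Let $\mathcal C$ be the set of cells of the unmatched entries. By maximality, no unmatched entry lies in $B(h,\mathcal C)$, for any $h$ with these profiles. By (7) and Lemma 3, every such $h$ is $(2\mu+1/s,\beta)$-internally EF. It remains to bound $\mu$, which we may assume is positive.

**The birthday bound.** Let
$$b=\min\{1/p_U,\ \lceil\mu T/(2N)\rceil\},$$
which is a positive integer. Group the chosen conflicts by the cell of their second entry. Split each group into *bundles* of exactly $b$ conflicts, discarding the remainder. At most $N(b-1)\le\mu T/2$ conflicts are discarded, so there are at least $\mu T/(2b)$ bundles.

A bundle is *hit* if one of its first entries has mark at most $p_S$ and one of its second entries has mark at most $p_U$. Bundles are hit independently. Since $p_Sb\le p_Ub\le1$, each is hit with probability at least $(p_Sb/2)(p_Ub/2)$. The expected number $E$ of hit bundles therefore satisfies
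$$E\ge\frac{\mu Tp_Sp_Ub}8\ge\min\Big\{\frac{\mu n}{16},\ \frac{\mu^2ns}{64N}\Big\}.$$

Let $\Lambda=\log(3\Pi(T)/\delta)=O(D)$. By a Chernoff bound, at least $E-\sqrt{2E\Lambda}\ge E/2-\Lambda$ bundles are hit, except with probability $e^{-\Lambda}$. By Lemma 4, this holds for all lists of profiles at once, except with probability $\delta/3$.

All second entries of a bundle share one cell, and all its first entries covet that cell. By Lemma 3, a hit bundle thus contains an entry of $S$ that envies an entry of $U$. The bundles are disjoint, so $\tau(h)\ge E/2-\Lambda$. Rearranging gives
$$\mu\le\frac{32(\tau(h)+\Lambda)}n+\sqrt{\frac{128(\tau(h)+\Lambda)N}{ns}}.\qquad∎$$

### C.2 Proof of Theorem 3

Let $U'$ consist of the last $s-n\ge s/2$ entries of $U$, and let $\mathcal C_h$ be the set of their cells under $h$. We bound the two parts of $B(h,\mathcal C_h)$ separately.

First, consider the sets $\{x:\text{the cell of }x\text{ is not in }\mathcal C\}$, over all $h$ and $\mathcal C$. They have at most $2^N\Pi(2s)$ restrictions to $2s$ points, and $U'$ misses every such set with $\mathcal C=\mathcal C_h$. By (F3), with probability at least $1-\delta/2$, all the sets with $\mathcal C=\mathcal C_h$ have probability $O((N+D)/s)$.

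Second, condition on $U'$, and consider the sets $\{x:x\text{ covets a cell in }\mathcal C_h\}$. The restriction of such a set to $2n$ points is determined by the profiles of those points and of $U'$, so there are at most $\Pi(2s)$ restrictions. If $\tau(h)=0$, then by Lemma 3 the independent sample $S$ misses the set. By (F3), with probability at least $1-\delta/2$, all the sets with $\tau(h)=0$ have probability $O(D/n)$.

Hence $P(B(h,\mathcal C_h))=O(D/n+N/s)$ whenever $\tau(h)=0$. Individuals outside $B(h,\mathcal C_h)$ keep their lotteries under trimming, which gives the bound on the loss. Every lottery of the trimmed classifier equals $h(x')$ for some $x'$ whose cell is in $\mathcal C_h$. By Lemma 3, individuals outside $B(h,\mathcal C_h)$ therefore $\beta$-envy nobody in $\mathcal X$. ∎

### C.3 Proof of Corollary 1

Necessity follows from Theorem 1, because individual learners and learners with positive tolerance are in particular internal learners with tolerance $0$.

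For sufficiency, take $\delta=1/12$. Fix a $(\rho,0)$-internally EF classifier $h^*\in\mathcal H$ of loss at most $\mathrm{OPT}_\rho+\alpha/4$. The number $\tau(h^*)$ is at most the number of sampled individuals whom $h^*$ sets aside. This is $0$ if $\rho=0$. Otherwise, by a Chernoff bound, it is at most $2\rho s+\log(1/\delta)$ with probability at least $1-\delta$.

The learner chooses $h\in\mathcal H$ that satisfies this bound on $\tau$ and whose empirical loss on $U$ is within $\alpha/4$ of the infimum among such classifiers. Loss is linear in the mixing weights. So by (F1) and (F4), with probability at least $1-\delta$, every empirical loss over $\mathcal H$ is within $O(\sqrt{D/s})$ of the true loss. For a large constant $C$, if $s\ge CD/\alpha^2$, then $h$ has loss at most $\mathrm{OPT}_\rho+3\alpha/4$. Given this, the three items follow.

1. If $\rho=0$, $n\ge CD/\alpha$ and $ns\ge CDN/\alpha^2$, then $h$ is $(\alpha,\beta)$-internally EF by Theorem 2.
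2. If $\rho=0$, $n\ge CD/\alpha$ and $s\ge CN/\alpha$, the learner trims $h$, and Theorem 3 applies with $\alpha'\le\alpha/4$. It ignores up to half of the labels, if necessary, to ensure $n\le s/2$.
3. If $n=s$, $\rho\le\alpha/C$ and $n\ge C(\sqrt{DN}/\alpha+\rho N/\alpha^2)$, then $h$ is $(\alpha,\beta)$-internally EF by Theorem 2.

Surplus data can be discarded, so we may take $s$ polynomial in $N$, and then $D=O(d\log k)$ for fixed $m$. Finally, each item gives $s\gtrsim\sqrt{dN}/\alpha\ge d/\alpha^2$, because $N\ge d/\alpha^2$. The requirement $s\ge CD/\alpha^2$ therefore costs only a logarithmic factor. ∎
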